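# EXPLORATION THRESHOLDS AND EQUILIBRIUM COUNTS UNDER REPUTATION FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that rewards past bookings can reserve a share $\gamma\in(0,1)$ of bookings for uniformly chosen creators. We study how many stable equilibria survive this intervention, in the worst case over brand demand, for the mean booking dynamics with $N$ creators and reinforcement exponent $\beta>1$. Every market has a unique equilibrium exactly when $\gamma\ge N(\beta-1)/[N(\beta-1)+2]$. With two creators, we find the exact maximum number of stable equilibria for every $\beta$ and $\gamma$; at $\beta=2$ it is $\lceil1/\gamma\rceil-1$. With three or more creators, no finite maximum exists if $\gamma/(1-\gamma)<2N(1-1/\beta)^3/27$. Requiring a stability margin $\eta$ restores finiteness. For fixed $N\ge3$, fixed $\beta$, and sufficiently small $\gamma$, the maximum is then $\Theta(\log^{N-2}(1/\eta))$. The two-creator result also shows that the random-field Curie–Weiss equation has $k+1$ linearly stable solutions for some field distribution exactly when its coupling exceeds $1+\frac12+\dots+\frac1k$.

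## 1 INTRODUCTION

When booking history enters a ranking, one creator roster and one population of brands can support several long-run allocations. Uniform exploration is a natural remedy. *Choice Overlap and Reputation Feedback in Creator–Brand Matching* (Anonymous, 2027; hereafter COR) shows that exploration moves every equilibrium into the interior, and it gives a spectral test for local stability.

The global picture in COR is incomplete. Its Appendix D.6 proves uniqueness for $\gamma>\beta N/(\beta N+2)$ and calls that condition conservative. Its Appendix F.9 follows one concentrated branch, which disappears at a far smaller exploration share, and leaves other equilibria uncounted. We ask: *How many stable allocations can a given amount of exploration leave, and how far can the uniqueness guarantee be improved?*

Our contributions, all for the mean dynamics with $\beta>1$, are:

- We find the exact exploration share that guarantees uniqueness in every market. The factor $\beta$ in COR's condition can be lowered to $\beta-1$ and no further (Section 3.1).
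- For two creators, we find every threshold at which the worst-case number of stable equilibria changes (Sections 3.2–3.3).
- For three or more creators and exploration below an explicit level, we construct markets with arbitrarily many stable equilibria. We bound the number with margin $\eta$ from both sides, with matching orders for sufficiently small exploration (Section 4).

**Related work.** The closest mathematical model is the strongly reinforced urn of van der Hofstad et al. (2016), whose match weights are zero or one. They prove that each such model has finitely many stable equilibria. We borrow their holomorphic extension of the mean field, but seek bounds that hold uniformly over arbitrary match weights. Our potential adapts that of Benaïm et al. (2015). Wang (2026) obtains a sharp uniqueness threshold for logit systems with affine payoffs, using the zero-sum inequality that also appears in Appendix A.3. Multiplicity under social influence is studied by Brock & Durlauf (2001) and Gordon et al. (2009). Aharony (1978) and Kaufman et al. (1986) find tricritical and fourth-order points for particular random-field distributions. We know of no earlier sharp count over all distributions.

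Several tools are established. Extremal properties of rational interpolants belong to Markov moment theory (Krein & Nudelman, 1977). Sra (2016) uses the Harish-Chandra–Itzykson–Zuber integral to compare generalized Vandermonde determinants. The stable-law identity behind our construction underlies nested logit (Cardell, 1997). Holomorphic systems can have uncontrolled numbers of zeros (Cornalba & Shiffman, 1972), and Buhovsky et al. (2024) use Taylor approximation and Bézout's theorem to bound a robust count by a logarithm raised to the dimension. We follow that scheme, remove at least one dimension from the exponent, and construct markets that attain the result.

## 2 MATCHING MODEL AND EQUILIBRIUM COUNTS

Fix $N\ge2$, $\beta>1$, and $\gamma,\rho\in(0,1)$. A *market* is a probability law for match weights $w\in(0,\infty)^N$. It is *finite* if it has finitely many atoms, called brand types. Finite markets satisfy COR's bounded-weight assumption, and its Appendix A.1 realizes them with distance-based scores. Put

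$$p_i(w;s)=\frac{w_is_i^\beta}{\sum_jw_js_j^\beta},\qquad e(s)=\mathbb E\,p(w;s),\qquad P(s)=\mathbb E\,[pp^\top].$$

The mean dynamics on the simplex are

$$s\mapsto\rho s+(1-\rho)\big[(1-\gamma)e(s)+\gamma\mathbf 1/N\big].$$

An *equilibrium* is a fixed point. We write

$$a=\frac1\beta,\qquad b=1-\frac1\beta,\qquad c=\frac{\gamma}{N(1-\gamma)},\qquad x=\frac{s}{1-\gamma}.$$

Since $e$ is invariant under scaling, equilibria correspond to positive solutions of

$$x=e(x)+c\mathbf 1.\tag{1}$$

**Definition 1** (Stability margin). Let $X=\operatorname{diag}(x)$ and $H=X^{-1/2}(\operatorname{diag}e-P)X^{-1/2}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N=0$. The *margin* of an equilibrium is $1-\beta\lambda_1$. The equilibrium is *stable* if its margin is positive.

The matrix $H$ is COR's $H_\gamma$, and the margin is the quantity its certificates control. Differentiation gives

$$\mathrm d\,[e(x)+c\mathbf 1-x]=X^{1/2}(\beta H-I)X^{-1/2}.\tag{2}$$

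Thus stable means linearly stable, for every $\rho$.

**Definition 2** (Worst-case counts). Let $M_N$ be the supremum over markets of the number of stable equilibria. Let $M_N(\eta)$ be the corresponding supremum for equilibria with margin at least $\eta$. Both depend on $\beta$ and $\gamma$.

Every lower bound below is achieved by finite markets.

## 3 EXACT EXPLORATION THRESHOLDS

### 3.1 THE EXPLORATION REQUIRED FOR UNIQUENESS

**Theorem 3** (Uniqueness threshold). *Every market has exactly one equilibrium if and only if $c\ge(\beta-1)/2$, that is,*

$$\gamma\ge\frac{N(\beta-1)}{N(\beta-1)+2}.$$

*Below this threshold, some finite market has at least two stable equilibria.*

Appendix A.3 gives the proof. A guarantee covering all markets therefore leaves only a share $\Theta_\beta(1/N)$ of bookings to the ranking.

**Proposition 4** (Spectral ceiling). *At every equilibrium, $\lambda_k\le1/[1+(k+1)c]$ for $1\le k<N$.*

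Equality holds at the balanced state of $N=k+1$ identical creators. For $k=1$, this improves COR's bound $1/(1+c)$ to $1/(1+2c)$. The proof is in Appendix A.2.

### 3.2 THE EXACT COUNT FOR TWO CREATORS

**Theorem 5** (Two-creator thresholds). *Let $N=2$ and $k\ge1$. Some market has at least $k+1$ stable equilibria if and only if*

$$q:=\frac{\gamma}{2-\gamma}\;<\;q_k:=\prod_{j=1}^k\frac{j\beta-1}{j\beta+1}.$$

*When this holds, $k$ brand types suffice, and fewer do not. Consequently $M_2=\min\{k\ge1:q_k\le q\}$.*

*Proof sketch.* Equilibria are the points where a rational function $\phi$, which preserves the upper half-plane, meets $z^{1/\beta}$. Exploration fixes $\phi(0)/\phi(\infty)=q^2$. We show that $2k+1$ intersections force this ratio below $q_k^2$, and that the bound is approached as the intersections merge. Appendix B has the details. □

At $\beta=2$ the product equals $1/(2k+1)$, so $M_2=\lceil1/\gamma\rceil-1$. For general fixed $\beta$, the asymptotic $q_k\sim k^{-2a}\,\Gamma(1+a)/\Gamma(1-a)$ gives

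$$M_2\sim\left(\frac{2\,\Gamma(1+1/\beta)}{\gamma\,\Gamma(1-1/\beta)}\right)^{\beta/2}\qquad(\gamma\downarrow0).$$

### 3.3 A CONSEQUENCE FOR RANDOM-FIELD MODELS

**Corollary 6** (Harmonic thresholds). *Let $J>0$ and $k\ge1$. There is a real random variable $h$ for which*

$$m=\mathbb E\tanh(Jm+h)$$

*has at least $k+1$ solutions satisfying $J\,\mathbb E\operatorname{sech}^2(Jm+h)<1$ if and only if $J>\sum_{j=1}^k1/j$.*

This is the mean-field equation of the random-field Curie–Weiss model, and also of binary logit choice with social interactions and heterogeneous tastes. The first two thresholds are the critical coupling $1$ and the classical tricritical coupling $3/2$. Appendix B.5 proves the corollary.

## 4 UNBOUNDED MULTIPLICITY AND STABILITY MARGINS

### 4.1 MARKETS WITH A HYPERSURFACE OF EQUILIBRIA

Write $\operatorname{lse}(u)=\log\sum_i\exp u_i$ and $s(u)=\nabla\operatorname{lse}(u)$. For $L$ creators, let $\Pi(s)=s_1\cdots s_L$, and define

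$$c_3=\frac{2b^3}{27},\qquad c_L=\frac1L\left(\frac{b}{L(L+1)}\right)^L\quad(L\ge4).$$

**Proposition 7** (Polynomial markets). *Fix $L\ge3$. There are polynomials $h_\alpha$, indexed by nonzero $\alpha\in\mathbb N^L$, with the following property. If $R(s)=\sum_\alpha R_\alpha s^\alpha$ is a real polynomial and $1+\sum_{\alpha\ne0}R_\alpha h_\alpha\ge0$ on the simplex, then some $L$-creator market satisfies*

$$e(\exp u)=\nabla_u\big[\operatorname{lse}(u)+R(s(u))\big]\quad\text{for all }u.$$

*On the simplex, $|h_\alpha|\le|\alpha|\,((L+1)/b)^{|\alpha|}$ and $h_{(1,\dots,1)}\le1/(c_LL^L)$.*

Appendix C.1 constructs these markets. Suppose $c<c_L$, choose $\kappa\in(cL^L,c_LL^L)$, and take $R=-\kappa\Pi$. Equation (1) becomes

$$(c-\kappa\Pi(s))(1-Ls_i)=0\qquad(1\le i\le L).$$

Every point of the hypersurface $\Pi(s)=c/\kappa$ is therefore an equilibrium. With three creators this is a closed curve. Small perturbations of demand turn many of its points into stable equilibria.

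### 4.2 THE NUMBER OF EQUILIBRIA WITH A GIVEN MARGIN

**Theorem 8** (Margin-dependent counts). *Let $N\ge3$. The constants $C$ below may depend on $N,\beta,\gamma$.*

*(a) Suppose integers $m\ge1$ and $L\ge3$ satisfy $mL\le N$ and $mc<c_L$. Then, for all sufficiently small $\eta$,*

$$M_N(\eta)\ge C^{-1}\log^{m(L-2)}(1/\eta).$$

*(b) Suppose $c<(\beta-1)/2$, and put $D=\min\{N-2,\lfloor(\beta-1)/c\rfloor-1\}$. Then, for $0<\eta\le1/2$,*

$$M_N(\eta)\le C\log^D(1/\eta).$$

*Proof sketch.* For (a), a degree-$2d$ perturbation creates $d^{L-2}$ stable equilibria on the hypersurface, with margin exponentially small in $d$. Disjoint groups of creators multiply the count. For (b), exploration prevents the equilibrium equations from vanishing identically, and Proposition 4 limits their corank. Each fact removes variables before Bézout's theorem is applied. See Appendices C.2 and D. □

**Corollary 9** (Order of growth). *Let $N\ge3$.*

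*(a) If $c<c_N$, then $M_N(\eta)=\Theta(\log^{N-2}(1/\eta))$ as $\eta\downarrow0$.*

*(b) If $c<c_3$, then $M_N=\infty$, and*

$$\frac{b^3}{27}N(1-\gamma)\le\liminf_{\eta\downarrow0}\frac{\log M_N(\eta)}{\log\log(1/\eta)}\le\limsup_{\eta\downarrow0}\frac{\log M_N(\eta)}{\log\log(1/\eta)}\le\beta N(1-\gamma).$$

*Proof.* For (a), take $m=1$ and $L=N$. For (b), take $L=3$ and $m=\min\{\lfloor N/3\rfloor,\lceil c_3/c\rceil-1\}$. Since $N(1-\gamma)=N/(1+Nc)$,

$$m\ge\tfrac12c_3\min\{N,1/c\}\ge\tfrac12c_3N(1-\gamma),\qquad D\le\min\{N,(\beta-1)/c\}\le\beta N(1-\gamma).\quad\square$$

In this range, the growth exponent is proportional, up to factors depending only on $\beta$, to the number of creators times the share of bookings left to the ranking.

## 5 A WORKED COMPARISON

COR's mixed-policy experiment uses $N=128$ and $\beta=1.4$. The table places our bounds beside its results.

| Exploration share | Statement | Source |
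|---|---|---|
| $\gamma\approx0.158$ | One concentrated branch ends in one market | COR, numerical |
| $\gamma\le0.181$ | Some markets have arbitrarily many stable equilibria | Corollary 9 |
| $\gamma\ge128/133\approx0.962$ | Uniqueness in every market; the threshold is exact | Theorem 3 |
| $\gamma\ge0.989$ | Uniqueness in every market; sufficient only | COR, Appendix D.6 |

An exploration share that removes the simulated branch can thus leave any prescribed number of stable allocations under a different demand distribution.

## 6 CONCLUSION

Uniform exploration bounds the number of stable equilibria for two creators, with exactly computable thresholds. For three or more creators and $c<c_3$, it gives no bound until a stability margin is imposed. For fixed $\beta$, both uniqueness in all markets and any finite bound on the count require $1-\gamma=O(1/N)$.

These are worst-case statements about the mean dynamics. The markets with many equilibria have small margins, as Theorem 8(b) shows they must. For $N\ge3$, we have not determined where in the range $c_3\le c\le(\beta-1)/2$ the count $M_N$ becomes finite.

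## REFERENCES

A. Aharony. Tricritical points in systems with random fields. *Physical Review B*, 18, 1978.

Anonymous. Choice overlap and reputation feedback in creator–brand matching. Submission to ICLR, 2027.

M. Benaïm, I. Benjamini, J. Chen, and Y. Lima. A generalized Pólya's urn with graph based interactions. *Random Structures & Algorithms*, 46, 2015.

W. Brock and S. Durlauf. Discrete choice with social interactions. *Review of Economic Studies*, 68, 2001.

L. Buhovsky, I. Polterovich, L. Polterovich, E. Shelukhin, and V. Stojisavljević. Persistent transcendental Bézout theorems. arXiv:2307.02937, 2024.

N. S. Cardell. Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity. *Econometric Theory*, 13, 1997.

M. Cornalba and B. Shiffman. A counterexample to the "transcendental Bezout problem". *Annals of Mathematics*, 96, 1972.

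M. Gordon, J.-P. Nadal, D. Phan, and V. Semeshenko. Discrete choices under social influence: Generic properties. arXiv:0704.2333, 2009.

Harish-Chandra. Differential operators on a semisimple Lie algebra. *American Journal of Mathematics*, 79, 1957.

C. Itzykson and J.-B. Zuber. The planar approximation II. *Journal of Mathematical Physics*, 21, 1980.

M. Kanter. Stable densities under change of scale and total variation inequalities. *Annals of Probability*, 3, 1975.

M. Kaufman, P. Klunzinger, and A. Khurana. Multicritical points in an Ising random-field model. *Physical Review B*, 34, 1986.

M. Krein and A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.

A. Morgan and A. Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation*, 24, 1987.

S. Sra. On inequalities for normalized Schur functions. *European Journal of Combinatorics*, 51, 2016.

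R. van der Hofstad, M. Holmes, A. Kuznetsov, and W. Ruszel. Strongly reinforced Pólya urns with graph-based competition. *Annals of Applied Probability*, 26, 2016.

T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

G. S. Watson. Spectral decomposition of the covariance matrix of a multinomial. *Journal of the Royal Statistical Society B*, 58, 1996.

## A REDUCTIONS, SPECTRAL BOUNDS, AND UNIQUENESS

### A.1 Finite Types and Disjoint Groups

**Lemma 10** (Reductions).

*(i) Any finite set of equilibria of a market consists of equilibria, with the same margins, of some finite market.*

*(ii) Suppose an $L$-creator market has $K$ equilibria with margin at least $\eta>0$ when the constant in (1) is $mc$. If $mL\le N$, some finite $N$-creator market has $K^m$ equilibria with margin at least $\eta/2$ when the constant is $c$.*

*Proof.* (i) Collect $p$ and $pp^\top$ at the given states into one bounded random vector. Its mean lies in the convex hull of its range. A finite law therefore reproduces $e$ and $P$ at those states.

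(ii) Make the given market finite by (i), and temporarily allow zero weights. Form $m$ disjoint groups of $L$ creators. Each brand selects a group uniformly, draws weights from the given market within it, and gives all other creators weight zero.

On each group, $y=mx$ solves $y=e(y)+mc\mathbf 1$, and the corresponding block of $H$ is unchanged. Creators outside the groups have $x_i=c$ and contribute zero blocks. This gives $K^m$ equilibria with margin at least $\eta$. Their Jacobians (2) are invertible. By the implicit function theorem, they persist with margin at least $\eta/2$ when the zero weights are made small and positive. □

Taking $m=L=1$ shows that $M_N\ge1$.

### A.2 The Spectral Ceiling (Prop. 4)

*Proof.* Let $G=\operatorname{diag}e-ee^\top$. We first show that $\lambda_k(G)\le1/(k+1)$. By continuity, assume $e_1>\dots>e_N>0$.

The equation $\sum_ie_i/(e_i-\lambda)=0$ has a root in each interval $(e_{j+1},e_j)$. Each root is an eigenvalue of $G$, with eigenvector $(e_i/(e_i-\lambda))_i$. Together with zero, these are all the eigenvalues (cf. Watson, 1996).

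Put $y_i=e_i/\lambda_k(G)$ and $r=\sum_{i>k}y_i$. Then $y_i>1$ exactly for $i\le k$, and $\sum_iy_i/(y_i-1)=0$. If $\sum_iy_i<k+1$, then $0<y_1-1<1-r$. Hence

$$\sum_{i\le k}\frac{y_i}{y_i-1}>\frac1{1-r}>\frac r{1-r}\ge\sum_{i>k}\frac{y_i}{1-y_i},$$

a contradiction. Thus $1/\lambda_k(G)=\sum_iy_i\ge k+1$.

Finally, $\operatorname{diag}e-P\preceq G$, and $X=\operatorname{diag}e+cI\succeq G+cI$ at an equilibrium. The Courant–Fischer theorem gives $\lambda_k(H)\le\lambda_k(G)/(\lambda_k(G)+c)$, which proves the claim. □

### A.3 The Uniqueness Threshold (Thm. 3)

*Proof.* Brouwer's theorem on $\{s:s_i\ge\gamma/N\}$ gives an equilibrium. Suppose $\tau=c/(\beta-1)\ge1/2$ and $x\ne x'$ both solve (1). Put $v=x'-x=e'-e$, so $\sum_iv_i=0$.

For each $w$, the difference $\log(p_i'/p_i)-\beta\log(x_i'/x_i)$ is independent of $i$. Joint convexity of $(y,y')\mapsto(y'-y)\log(y'/y)$ therefore gives

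$$\beta\sum_iv_i\log\frac{x_i'}{x_i}=\mathbb E\sum_i(p_i'-p_i)\log\frac{p_i'}{p_i}\ge\sum_iv_i\log\frac{e_i'}{e_i}.$$

With $e^t=e+tv$, this says

$$\int_0^1\sum_iv_i^2\left[\frac{\beta}{e_i^t+c}-\frac1{e_i^t}\right]dt\ge0.\tag{3}$$

Convexity of $1/y$ gives $\beta/(y+c)=1/(ay+b\tau)\le a/y+b/\tau$, with equality only at $y=\tau$. Cauchy–Schwarz and the zero-sum condition give

$$\sum_iv_i^2/e_i^t\ge\|v\|_1^2\ge2\|v\|_2^2\ge\|v\|_2^2/\tau.$$

The integrand in (3) is thus nonpositive. It is strictly negative except at one value of $t$ at most, because some $e_i^t$ is nonconstant. This contradicts (3).

Conversely, $c<(\beta-1)/2$ is equivalent to $c/(1+c)<q_1$. A two-creator market with constant $c$ has $q=c/(1+c)$. Theorem 5 with $k=1$ and Lemma 10(ii) with $m=1$ give two stable equilibria. □

## B THE TWO-CREATOR COUNT

### B.1 Equilibria as Interpolation Points

Let $\mathcal P_n$ consist of the functions

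$$\phi(z)=\phi(\infty)-\sum_{l=1}^n\frac{\mu_l}{z+t_l},$$

with $\phi(\infty)$ real, $\mu_l>0$, and distinct $t_l>0$. These are exactly the real rational functions of degree $n$ that map the upper half-plane into itself and are finite on $[0,\infty]$.

Put $z=(x_1/x_2)^\beta$. Suppose a finite market has $n$ distinct ratios $t_l=w_2/w_1$, with probabilities $\nu_l$. Then $e_1=\sum_l\nu_lz/(z+t_l)$. This is the general member of $\mathcal P_n$ with endpoint values $0$ and $1$. Set

$$\phi=\frac{c+e_1}{1+c-e_1}.$$

This Möbius transformation preserves the upper half-plane and maps $[0,1]$ onto $[q,1/q]$. Finite markets with $n$ ratios therefore give exactly the functions $\phi\in\mathcal P_n$ with $\phi(0)=q$ and $\phi(\infty)=1/q$.

Equation (1) is equivalent to $\phi(z)=z^a$. At a solution,

$$\frac{d\log\phi}{d\log z}=(e_1-P_{11})\left(\frac1{x_1}+\frac1{x_2}\right)=\operatorname{tr}H=\lambda_1.$$

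Stable equilibria are thus the positive zeros of $\phi(z)-z^a$ with negative derivative.

### B.2 An Endpoint Inequality

We use the Harish-Chandra (1957) and Itzykson–Zuber (1980) formula. For real $y_0,\dots,y_n$ and $u_0,\dots,u_n$, with $dU$ the Haar probability measure on the unitary group,

$$\det[\exp(y_iu_j)]=\frac{\prod_{i<j}(y_j-y_i)(u_j-u_i)}{1!\,2!\cdots n!}\int_{U(n+1)}\exp\Big(\sum_{i,j}y_iu_j|U_{ij}|^2\Big)dU.$$

Fix nodes $0<z_0<\dots<z_{2k}$. Take $n=2k$, $u_j=\log z_j$, and $(y_1,\dots,y_{2k})=(1,1+a,\dots,k,k+a)$. Let $I(y)$ be the integral with $y_0=y$. It is the Laplace transform of a finite positive measure that is not a point mass, so $\log I$ is strictly convex. Hence

$$\Lambda:=\frac{I(a)\,I(k+1)}{I(0)\,I(k+1+a)}<1.\tag{4}$$

**Lemma 11** (Endpoint inequality). *Suppose $\phi\in\mathcal P_n$, for any $n\ge1$, satisfies $\phi(z_j)=z_j^a$ at all $2k+1$ nodes. Then*

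$$\phi(0)\le q_k\frac{I(a)}{I(0)},\qquad\phi(\infty)\ge\frac1{q_k}\frac{I(k+1+a)}{I(k+1)}.$$

*Both are equalities if $n\le k$.*

*Proof.* Let $\ell(f)$ be the determinant with first row $(f(z_j))_j$ and remaining rows $(z_j^{y_i})_j$, $1\le i\le2k$. After multiplication by a nonzero constant, the formula above gives

$$\ell(z^y)=\Delta(y)I(y),\qquad\Delta(y)=\prod_{j=1}^k(y-j)(y-j-a).$$

The functional $\ell$ annihilates $z^j$ and $z^{j+a}$ for $1\le j\le k$. The values of $\Delta$ at $0,a,k+1,k+1+a$ are positive, and

$$\frac{\Delta(a)}{\Delta(0)}=\frac{\Delta(k+1)}{\Delta(k+1+a)}=\prod_{j=1}^k\frac{j-a}{j+a}=q_k.$$

It therefore suffices to prove

$$\ell(z^a)\ge\phi(0)\,\ell(1),\qquad\phi(\infty)\,\ell(z^{k+1})\ge\ell(z^{k+1+a}).\tag{5}$$

Put $\Omega(t)=\prod_j(z_j+t)$, and define the polynomial $Q$ by $\ell\big(z/(z+t)\big)=Q(t)/\Omega(t)$. The identity $z^{j+1}/(z+t)=z^j-tz^j/(z+t)$ gives, by induction,

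$$\ell\left(\frac{z^{j+1}}{z+t}\right)=\frac{(-t)^jQ(t)}{\Omega(t)}\qquad(0\le j\le k).\tag{6}$$

Taking $j=k$ and $t\to\infty$ shows that $Q$ has degree $k$ and leading term $\ell(z^{k+1})(-t)^k$. Also $Q(0)=\Omega(0)\ell(1)>0$.

Write $\langle f\rangle=\sum_l\mu_lf(t_l)Q(t_l)/\Omega(t_l)$. For $1\le j\le k$, interpolation and (6) give

$$0=\ell(z^{j+a})=\ell(z^j\phi)=-\langle(-t)^{j-1}\rangle.$$

Thus $\langle f\rangle=0$ for every polynomial $f$ of degree below $k$.

Since $\phi(z)-\phi(0)=\sum_l\mu_lz/[t_l(z+t_l)]$, and $(Q(t)-Q(0))/t$ has degree $k-1$,

$$\ell(z^a)-\phi(0)\ell(1)=\langle1/t\rangle=\frac{\langle Q/t\rangle}{Q(0)}\ge0.$$

Similarly,

$$\phi(\infty)\ell(z^{k+1})-\ell(z^{k+1+a})=\langle(-t)^k\rangle=\frac{\langle Q\rangle}{\ell(z^{k+1})}\ge0.$$

Both inequalities hold because the numerators are sums of positive multiples of $Q(t_l)^2$. This proves (5). If $n\le k$, testing against Lagrange polynomials of degree $n-1$ shows that every $Q(t_l)$ vanishes, giving equality. □

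### B.3 Necessity (Thm. 5)

*Proof.* Suppose a market has $k+1$ stable equilibria. By Lemma 10(i), take it to be finite. Between two zeros of $\phi-z^a$ with negative derivative lies another zero, so there are at least $2k+1$ zeros. Lemma 11 and (4) give

$$q^2=\frac{\phi(0)}{\phi(\infty)}\le q_k^2\Lambda<q_k^2.$$

Moreover, for $\phi\in\mathcal P_n$, the function $(\phi(z)-z^a)\prod_l(z+t_l)$ is a nonzero combination of at most $2n+2$ real powers of $z$. By Descartes' rule for real exponents, it has at most $2n+1$ positive zeros, counted with multiplicity. Thus at least $k$ brand types are needed. □

### B.4 Sufficiency (Thm. 5)

*Proof.* Assume $q<q_k$. For $\delta>0$, take nodes $z_j=\exp((j-k)\delta)$, so $z_k=1$. The standard integral representation of $z^a$ gives

$$z^a=1+(z-1)\int_0^\infty\frac{\omega(dt)}{z+t},\qquad\omega(dt)=\frac{\sin\pi a}{\pi}\frac{t^a}{1+t}\,dt.$$

Let $\Omega_*(t)=\prod_{j\ne k}(z_j+t)$. The positive measure $\omega/\Omega_*$ has finite moments through order $2k-1$. Its Gauss quadrature has $k$ distinct nodes $t_l>0$ and positive weights, and is exact through that degree. Denote the weights by $\omega_l/\Omega_*(t_l)$.

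For $j\ne k$, the polynomial $\Omega_*(t)/(z_j+t)$ has degree $2k-1$. Therefore

$$r(z)=1+(z-1)\sum_{l=1}^k\frac{\omega_l}{z+t_l}$$

equals $z^a$ at all $2k+1$ nodes. It belongs to $\mathcal P_k$, with $\mu_l=\omega_l(1+t_l)$.

The equality case of Lemma 11 gives $r(0)>0$ and $r(0)/r(\infty)=q_k^2\Lambda$. This ratio is continuous in $\delta$, and it tends to $q_k^2$ as $\delta\downarrow0$ because $I\to1$. Since $r$ is increasing, the ratio is at most $r(z_0)/r(z_{2k})=\exp(-2ka\delta)$. Some $\delta$ therefore makes it equal to $q^2$.

Choose $\lambda>0$ with $\lambda^ar(0)=q$, and set $\phi(z)=\lambda^ar(z/\lambda)$. Then $\phi\in\mathcal P_k$ has endpoint values $q$ and $1/q$, so it comes from a market with $k$ types. It meets $z^a$ at the $2k+1$ points $\lambda z_j$. By Descartes' rule, these are all the positive zeros of $\phi-z^a$, and each is simple. The function is positive near zero, so exactly $k+1$ zeros have negative derivative. □

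### B.5 Harmonic Thresholds (Cor. 6)

*Proof.* The condition $q<q_k$ is equivalent to

$$\operatorname{artanh}(1-\gamma)>\sum_{j=1}^k\operatorname{artanh}\frac1{j\beta}.\tag{7}$$

*Necessity.* Given $h$, take $w=(\exp h,\exp(-h))$ and $1-\gamma=J'/\beta$. In the coordinate $m=e_1-e_2$, equation (1) reads

$$m=\mathbb E\tanh\big(h+\beta\operatorname{artanh}(J'm/\beta)\big).$$

At a solution, the derivative of the right side is $\beta\lambda_1$. As $(J',1/\beta)\to(J,0)$, the right side converges in $C^1[-1,1]$ to $\mathbb E\tanh(h+Jm)$. Hence the $k+1$ stable solutions persist for some fixed $J'<J$ and all large $\beta$. Apply (7), multiply by $\beta$, and let $\beta\to\infty$. This gives $J>J'\ge\sum_j1/j$.

*Sufficiency.* Set $1-\gamma=\tanh(J/\beta)$, so $\log(1/q)=2aJ$. For large $\beta$, inequality (7) holds. Take $\phi$ from Appendix B.4. It increases between its poles and has $\phi(0)>0$, so its zeros $-t_l'$ can be paired with its poles $-t_l$ so that $0<t_l'<t_l$. Thus

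$$\log\phi(z)=\log q+\sum_l\int_{t_l'}^{t_l}\frac z{z+t}\,\frac{dt}t.$$

Letting $z\to\infty$ shows that the integrating measure has total mass $2\log(1/q)$. Draw $t$ from its normalization and put $h=-\frac12\log t$. At $z=\exp(2Jm)$,

$$\log\phi(z)-a\log z=2aJ\,\big[\mathbb E\tanh(Jm+h)-m\big].$$

The left side has $k+1$ zeros with negative derivative. □

## C CONSTRUCTIONS WITH MANY STABLE EQUILIBRIA

### C.1 Polynomial Markets (Prop. 7)

*Proof.* Let $w_1,\dots,w_L$ be independent positive stable variables with Laplace transform $\exp(-y^a)$. For positive $y_i$,

$$\mathbb E\frac{w_iy_i}{\sum_jw_jy_j}=\int_0^\infty ar^{a-1}y_i^a\exp\Big(-r^a\sum_jy_j^a\Big)dr=\frac{y_i^a}{\sum_jy_j^a}.$$

Taking $y_i=x_i^\beta$ shows that this market has $e(\exp u)=s(u)$.

Kanter (1975) shows that such a variable has the law of $(A/\xi)^{(1-a)/a}$, where $\xi$ is standard exponential and $A$ is an independent positive variable. Common factors in $w$ do not affect choice. We may therefore take

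$$w_i=(A_i/t_i)^{\beta-1},\tag{8}$$

with $t$ uniform on the simplex and independent of the $A_i$.

Write $t=s(v)$ for $v\in\mathbb R^L/\mathbb R\mathbf 1$. The density of $v$ is $g(v)\propto t_1\cdots t_L$. Let $\bar p(y)=\mathbb E\,s(\beta y+(\beta-1)\log A)$. Since $\beta b=\beta-1$,

$$s(u)=\int\bar p(u-bv)g(v)\,dv=\int\bar p(-bv)\,g(v+u/b)\,dv.\tag{9}$$

For $\alpha\ne0$, define

$$\mathcal D_\alpha(\partial)=\frac{(-1)^{|\alpha|-1}}{(|\alpha|-1)!}\prod_{i=1}^L\prod_{j=0}^{\alpha_i-1}(\partial_i-j).$$

In the variables $x=\exp u$, the double product is $x^\alpha\partial_x^\alpha$. Hence $\mathcal D_\alpha(\partial)\operatorname{lse}=s^\alpha$. Put $h_\alpha=\mathcal D_\alpha(\partial/b)g/g$. The identity

$$\partial_i(g\,t^\mu)=g\,t^\mu\,[\,1+\mu_i-(L+|\mu|)t_i\,]\tag{10}$$

shows that every derivative of $g$ is $g$ times a polynomial in $t$. We may therefore differentiate (9) under the integral to get

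$$\nabla_u\,s(u)^\alpha=\int\bar p(u-bv)\,h_\alpha(t)\,g(v)\,dv.$$

Summing the components shows that $h_\alpha$ has mean zero. The required market is (8), with $t$ drawn from the density $1+\sum_{\alpha\ne0}R_\alpha h_\alpha$ relative to the uniform law.

To bound $h_\alpha$, apply the factors $\partial_i/b-j$ in increasing order of $j$. After $\nu$ factors, the polynomial has degree at most $\nu$, and the next factor has $j\le\nu$. By (10), that factor multiplies the sum of absolute coefficients by at most

$$(L+1+2\nu)/b+\nu\le(L+1)(\nu+1)/b.$$

Multiplying these bounds and dividing by $(|\alpha|-1)!$ proves the general estimate. It also gives the stated bound on $h_{(1,\dots,1)}$ for $L\ge4$.

For $L=3$, three applications of (10) give

$$h_{(1,1,1)}=b^{-3}\big[-1+6(t_1t_2+t_1t_3+t_2t_3)-30\,t_1t_2t_3\big].$$

Schur's inequality, $4(t_1t_2+t_1t_3+t_2t_3)\le1+9t_1t_2t_3$, bounds this by $1/(2b^3)=1/(27c_3)$. □

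### C.2 The Lower Bound (Thm. 8(a))

*Proof.* First consider $L$ creators with $c<c_L$. For a market from Proposition 7, define

$$\Phi(u)=\operatorname{lse}(u)+R(s(u))+c\sum_iu_i-\sum_i\exp u_i.$$

Then $\nabla\Phi=e+c\mathbf 1-x$ and $\nabla^2\Phi=X^{1/2}(\beta H-I)X^{1/2}$. With $r=\sum_ix_i$,

$$\Phi=(1+Lc)\log r-r+V(s),\qquad V=R+c\log\Pi.$$

The first two terms have a nondegenerate maximum at $r=1+Lc$. Nondegenerate maxima of $V$ on the simplex therefore give stable equilibria.

Fix $\kappa\in(cL^L,c_LL^L)$, so $c/\kappa<L^{-L}$. Choose a closed interval $\mathcal I$ around $1/L$, of length $\delta\in(0,1)$, short enough that

$$\tfrac14s_1\cdots s_{L-2}\,(1-s_1-\dots-s_{L-2})^2>c/\kappa\quad\text{on }\mathcal I^{L-2}.$$

Each point of $\mathcal I^{L-2}$ extends uniquely to a point of $\{\Pi=c/\kappa\}$ with $s_{L-1}>s_L>0$. These points form a compact patch. Along it, $(s_1,\dots,s_{L-2},\log\Pi)$ are smooth local coordinates, since $s_{L-1}\ne s_L$.

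Take $d$ points $y_1<\dots<y_d$ in $\mathcal I$ with spacing $\delta/d$, and put

$$W(y)=\prod_{j=1}^d(y-y_j),\qquad R(s)=-\kappa\Pi(s)-\epsilon\sum_{i=1}^{L-2}W(s_i)^2.$$

We have $1-\kappa h_{(1,\dots,1)}\ge1-\kappa/(c_LL^L)>0$. The polynomial $W^2$ has degree $2d$, and its absolute coefficients sum to at most $4^d$. Proposition 7 therefore applies with $\epsilon=C_1^{-d}$, for a constant $C_1$ independent of $d$.

Consider the $d^{L-2}$ points of the patch whose first $L-2$ coordinates belong to $\{y_j\}$. Each is a critical point of $V$. In the chosen coordinates its Hessian is diagonal, with entries $-c$ and $-2\epsilon W'(s_i)^2$. Moreover,

$$|W'(y_j)|=(j-1)!\,(d-j)!\,(\delta/d)^{d-1}\ge(\delta/2)^{d-1}\frac{d!}{d^d}\ge(\delta/6)^d.$$

At critical points, Hessians transform by congruence. The coordinate changes and their inverses have bounded derivatives on the patch, independently of $d$. All these equilibria thus have margin at least $C_2^{-d}$, for some $C_2>1$.

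Apply this construction with $mc$ in place of $c$. Lemma 10(ii) gives a finite $N$-creator market with $d^{m(L-2)}$ equilibria of margin at least $C_2^{-d}/2$. Take $d=\lfloor\log(1/(2\eta))/\log C_2\rfloor$. □

## D COUNTING EQUILIBRIA WITH A MARGIN

### D.1 A Bound for Well-Conditioned Zeros

We use the bihomogeneous Bézout theorem (Morgan & Sommese, 1987). A system of $D+1$ polynomials, each of degree at most $d$ in $y\in\mathbb C^D$ and at most $m$ in $t\in\mathbb C$, has at most $(D+1)md^D$ nonsingular zeros.

**Lemma 12** (Truncation). *Fix integers $D,m\ge1$ and $r,B>0$. Let $G(y,t)=\sum_{l=0}^mG_l(y)t^l$, where each $G_l$ maps $\{\|y\|_\infty<r\}\subset\mathbb C^D$ holomorphically into $\mathbb C^{D+1}$ and is bounded by $B$. For $0<\eta\le1/2$, the number of zeros satisfying*

$$\|y\|_\infty\le r/2,\qquad|t|\le B,\qquad\|(\mathrm dG)^{-1}\|\le B/\eta$$

*is at most $C\log^D(1/\eta)$, where $C$ depends only on $D,m,r,B$.*

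*Proof.* Cauchy's estimates bound the second derivatives of $G$ on $\{\|y\|_\infty\le3r/4,\ |t|\le B+1\}$. Hence there is a uniform $\epsilon>0$ such that, for every zero $\zeta$ being counted,

$$\|I-\mathrm dG(\zeta)^{-1}\mathrm dG\|\le1/4$$

on the closed ball of radius $2\epsilon\eta$ around $\zeta$, and that ball lies in the region. So $G$ is injective on the ball. The closed balls of radius $\epsilon\eta$ around the counted zeros are therefore disjoint.

Replace each $G_l$ by its Taylor polynomial of degree $d$, obtaining $\widetilde G$. The $C^1$ error on the region decays geometrically in $d$. For some $d=O(\log(1/\eta))$, it is at most $\min\{\epsilon\eta^2/(2B),\eta/(4B)\}$.

The map $\zeta'\mapsto\zeta'-\mathrm dG(\zeta)^{-1}\widetilde G(\zeta')$ is then a $1/2$-contraction of the smaller ball into itself. Its fixed point is a nonsingular zero of $\widetilde G$. Bézout's theorem bounds the number of balls. □

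### D.2 The Upper Bound (Thm. 8(b))

*Proof.* The hypotheses give $D\ge1$. Put $n=N-1$, use coordinates $z=(s_1,\dots,s_n)$, and associate to each market the map

$$f_i(z)=(1-\gamma)e_i(s)+\gamma/N-s_i\qquad(1\le i\le n).$$

Let $K$ be the part of the simplex where every $s_i\ge\gamma/(2N)$. Choose a bounded, connected complex neighborhood $\mathcal U$ of $K$ on which $s_i\ne0$ and $|\arg s_i|<\pi/(3\beta)$ for all $i\le N$.

On $\mathcal U$, we have $\operatorname{Re}s_i^\beta\ge|s_i^\beta|/2$, so $|p_i|\le2$ for every $w$. The maps $f$ are thus holomorphic and uniformly bounded over all markets. Also,

$$f_1\ge\gamma/(2N)\quad\text{at points of }K\text{ with }s_1=\gamma/(2N).\tag{11}$$

At an equilibrium, $\mathrm df$ represents the restriction of (2) to the zero-sum subspace. Its eigenvalues are $\beta\lambda_i-1$ for $1\le i\le n$. Since the coordinates of $x$ lie in $[c,1+c]$, margin at least $\eta$ implies $\|(\mathrm df)^{-1}\|\le C/\eta$.

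*Localization.* Suppose the theorem fails. There are then maps $f^j$, numbers $\eta_j\le1/2$, and finite sets $Z_j$ of equilibria with margin at least $\eta_j$ such that $|Z_j|\ge j\log^D(1/\eta_j)$.

By Montel's theorem, pass to a subsequence with $f^j\to f$ locally uniformly. Arrange also that the uniform probability measures on $Z_j$ converge weakly, and take $z^*$ in the support of the limit. Then $f(z^*)=0$, and every neighborhood of $z^*$ contains a fixed positive fraction of $Z_j$ for large $j$. It suffices to find a neighborhood containing only $O(\log^D(1/\eta_j))$ points of $Z_j$.

*Case 1: $D=\lfloor(\beta-1)/c\rfloor-1$.* Here $(D+2)c>\beta-1$. At every equilibrium, Proposition 4 gives

$$\beta\lambda_{D+1}\le\frac{\beta}{1+(D+2)c}<1.$$

Thus $n-D$ eigenvalues of $\mathrm df^j$ are uniformly bounded away from zero on $Z_j$. Passing to the limit shows that $\mathrm df(z^*)$ has rank at least $n-D$.

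Reorder equations and variables, and write $z-z^*=(y,v)\in\mathbb C^D\times\mathbb C^{n-D}$, so that $\partial(f_1,\dots,f_{n-D})/\partial v$ is invertible at $z^*$. The implicit function theorem is uniform under locally uniform convergence of holomorphic maps. For large $j$, the first $n-D$ equations of $f^j$ therefore define a holomorphic graph $v=v^j(y)$ in a fixed product of polydiscs.

Substitute this graph into the remaining $D$ equations. The resulting maps are uniformly bounded. Their Jacobians are Schur complements, whose inverses are blocks of $(\mathrm df^j)^{-1}$. Add a dummy variable $t$ with equation $t=0$, and apply Lemma 12.

*Case 2: $D=n-1$.* By (11), the limit $f_1$ is not identically zero on $\mathcal U$. Choose affine coordinates $(y,t)\in\mathbb C^D\times\mathbb C$ centered at $z^*$ in which $f_1(0,\cdot)$ has a zero of finite order $m\ge1$ at $t=0$.

Choose small $r_0$, and then small $r$, so that $f_1(0,t)\ne0$ for $0<|t|\le2r_0$ and $f_1\ne0$ on $\{\|y\|_\infty\le r,\ r_0\le|t|\le2r_0\}$. For large $j$, the function $f_1^j(y,\cdot)$ has no zeros in this annulus and exactly $m$ zeros in $|t|<r_0$, counted with multiplicity. Let $W(y,t)$ be the monic polynomial in $t$ with those zeros. Its coefficients are holomorphic in $y$ and uniformly bounded, and $|W|\ge r_0^m$ on $|t|=2r_0$.

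Weierstrass division gives $f_i^j=A_iW+R_i$, where $R_i$ is a polynomial in $t$ of degree below $m$, $R_1=0$, and

$$A_i(y,t)=\frac1{2\pi\mathrm i}\oint_{|\tau|=2r_0}\frac{f_i^j(y,\tau)}{W(y,\tau)(\tau-t)}\,d\tau.$$

The $A_i$ are uniformly bounded for $|t|\le r_0$. Hence so are the $R_i$ and their coefficients.

Put $G=(W,R_2,\dots,R_n)$. Then $f^j=AG$ for a uniformly bounded holomorphic matrix $A$. Every zero of $f^j$ in this neighborhood is a zero of $W$, and therefore of $G$. At such a point of $Z_j$, we have $\mathrm df^j=A\,\mathrm dG$, so

$$\|(\mathrm dG)^{-1}\|=\|(\mathrm df^j)^{-1}A\|\le C/\eta_j.$$

Lemma 12 applies again. Both cases contradict the choice of $Z_j$, completing the proof. □
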